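# How Many Examples Does It Take to Learn a Word? Sharp Laws for Random Attention Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Bombari and Mondelli showed that a random softmax attention layer reacts strongly to a single well-chosen word, and gave numerical evidence that this *word sensitivity* (WS) helps generalization. We determine when it does, for the task of recognizing a keyword hidden among $n$ random words of dimension $d$. Consider a frozen softmax layer with infinitely many heads and mean WS $\mathcal S$, and let $m=1/(n\mathcal S^2)$. The best kernel method on this layer needs $m\,d^{-\operatorname{dist}(\log_d m,\mathbb Z)}$ examples, up to a factor $n^{o(1)}$. We compute $m$ as a function of the temperature. At the usual temperature, softmax has no advantage over ReLU attention. Beyond inverse temperature $\sqrt{2\log n}$, least squares on $p$ random heads learns an exactly repeated keyword from $N\le n/\log n$ examples per class as soon as $Np\gg n^2$, even if $N=1$. For $N\ll\sqrt n$, we prove that no feature map improves on this trade-off. Fully connected random features need $n^{\Omega(\log n/\log d)}$ neurons, even with unlimited data.

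## 1 Introduction

The label of a long text often hinges on one word. Bombari and Mondelli [4] proposed this as a reason why attention suits language. They measured how far a feature map can move when one of $n$ words is modified. This word sensitivity is $O(1/\sqrt n)$ for fully connected random features (RF), and $\Omega(1)$ for random attention features (RAF) when $n$ is somewhat smaller than the embedding dimension. They deduced a negative generalization result for RF. For attention, they reported experiments and left a positive theorem open.

Two obstacles separate such a sensitivity bound from learning. The word in [4] is optimized against the weights, whereas the decisive word of a task is not. Moreover, a learner meets that word in a different context each time, and must recognize it in a context it has never seen. This leads to the following question:

> *How many examples does a random attention layer need to learn one word in a long text, and can any other feature map do better?*

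We answer it for texts made of Gaussian words, with a keyword that is independent of the weights.

- Theorem 1 shows that RF need $n^{\Omega(\log n/\log d)}$ neurons, however the readout is chosen.
- Our main result, Theorem 2, gives matching upper and lower bounds on the sample complexity of RAF, in terms of a mean version of the WS. Theorem 3 evaluates this WS. As the temperature is lowered, the sample complexity falls from roughly $n$ to $n^{o(1)}$ for an exactly repeated keyword. At the temperature of [4], softmax is no better than ReLU.
- Theorem 4 applies to *every* feature map with $p$ features: with $N=o(\sqrt n)$ examples, kernel methods require $Np=\Omega(n^2)$. Theorem 5 shows that least squares on low-temperature softmax features attains this bound, with no logarithmic loss.

## 2 Related work

**Fully connected layers.** Lower bounds for RF through orthogonal polynomials go back to [10, 23], and Theorem 1 uses that method. Staircase learning curves for rotation-invariant kernels were established in [10]. Dimension arguments such as [13] bound the numbers of samples and of features separately, whereas Theorem 4 bounds their product. Its proof uses Forster's change of basis [7], in the regularized form known from Tyler's estimator [18]. Lahoti et al. [14] separate trained convolutional and fully connected networks on a task with one informative patch.

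**Attention layers.** Fu et al. [8] introduced random attention features with a query token, and gave risk upper bounds for the ReLU activation. Tasks with few relevant tokens are studied in [6, 15, 16, 17, 21], where the attention weights are trained or chosen for the task. The closest task to ours is that of Barnfield, Cui and Lu [3]. They treat long contexts with an optimally chosen query, and learning at fixed context length. Here the attention is frozen at random, and learning is analyzed as the context grows.

**Concentrated attention.** Hard attention with a random query is a form of MinHash [5], which is the intuition behind Theorem 5. The scale $\sqrt{2\log n}$ is the freezing point of the random energy model, applied to attention in [11]. The exponents in Theorem 3 interpolate between known ones: the averaged participation ratio of that model [9], and the exponent of cross-polytope hashing [1]. Yang [22] uses hypercontractivity to bound the overlap of two attention rows in fixed dimension, and we use the same inequality. These works do not address the sample complexity of a readout trained on attention features.

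## 3 Preliminaries

A text is a matrix $X=[x_1,\dots,x_n]^\top\in\mathbb R^{n\times d}$. Limits are taken as $n\to\infty$, and we always assume $d=\omega(\log^2n)$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability, and $C,c>0$ denote constants.

**Assumption 1 (Keyword task).** *Fix $\gamma\in(0,1]$ and draw a keyword $u\sim\mathcal N(0,I_d)$. A negative text has i.i.d. $\mathcal N(0,I_d)$ words, and its law is $\mathbb P_0$. A positive text, with law $\mathbb P_u$, is obtained from a negative one by replacing a uniformly chosen word with $\sqrt\gamma\,u+\sqrt{1-\gamma}\,x_0$, where $x_0\sim\mathcal N(0,I_d)$ is fresh. Given $u$, the training set $X_1,\dots,X_{2N}$ consists of $N$ independent texts of each kind. The label vector $Y\in\{0,1\}^{2N}$ equals $1$ on the positive texts.*

Thus $\gamma$ is the correlation between two occurrences of the keyword, and $\gamma=1$ means exact repetition. The test error of a predictor $f$ is
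$$\operatorname{Err}(f)=\tfrac12\mathbb E_0f(X)^2+\tfrac12\mathbb E_u(f(X)-1)^2,$$
where $\mathbb E_0$ and $\mathbb E_u$ average over a new text with law $\mathbb P_0$ and $\mathbb P_u$. The best constant has error $1/4$.

**Kernel methods.** For a feature map $\varphi$ with values in a Hilbert space, let $f_\theta=\langle\theta,\varphi(\cdot)\rangle$ and
$$\operatorname{Err}^*_\varphi=\inf\big\{\operatorname{Err}(f_\theta+c_0):\ \theta\in\operatorname{span}\{\varphi(X_i)\}_{i\le2N},\ c_0\in\mathbb R\big\}.$$
The span contains every ridge solution, and every iterate of gradient descent started at zero, for any loss.

**Random Features (RF).** As in [4], $\varphi_{\rm RF}(X)=\phi(V\operatorname{flat}(X))\in\mathbb R^p$, where $\phi$ is Lipschitz and $V$ has i.i.d. $\mathcal N(0,1/(nd))$ entries.

**Random Attention Features (RAF).** A head $h=[q,v]\in\mathbb R^{d\times2}$ is a uniformly random orthonormal pair, made of a query and a value direction. Its feature is
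$$\varphi_h(X)=\sum_{j=1}^na_j(Xq)\,v^\top x_j,\qquad a_j(g)=\frac{e^{\beta g_j}}{\sum_le^{\beta g_l}},$$
where the inverse temperature $\beta\ge1$ may depend on $n$. We also consider the ReLU attention of [8], with $a_j(g)=\sqrt{2\pi}\max(g_j,0)/n$. In both cases $\mathbb E_0a_j=1/n$.

The map $\varphi_{\rm RAF}$ collects $p$ independent heads, with inner product $\frac1p\sum_h\theta_h\theta'_h$. For $p=\infty$, this average becomes an expectation over $h$.

This model differs from the single-head map of [4]. It has many heads with scalar values and, as in [8], it reads the output of one query token, which we keep fixed like `[CLS]`. The choice $\beta=1$ gives the unit-variance logits of [4].

**Mean word sensitivity (WS).** We replace the worst-case word of [4] by a typical word, and we retain the part of its effect that persists across contexts:
$$\mu=\mu(u)=\mathbb E_u\varphi-\mathbb E_0\varphi,\qquad\mathcal S^2=\mathbb E\|\mu(u)\|^2,\qquad m=\frac1{n\mathcal S^2}.$$
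For RAF, we call $m$ the *effective context length*. When $\gamma=1$, uniform attention has $m=n$ and hard attention has $m=2-1/n$.

## 4 Random features do not learn a word

**Theorem 1.** *Let $k=\lfloor\log n/\log(d+1)\rfloor\ge1$ and $p\le n^{k/2}/2$. Then, for $\varphi_{\rm RF}$,*
$$\inf_{\theta\in\mathbb R^p,\,c_0\in\mathbb R}\operatorname{Err}(f_\theta+c_0)\ge\tfrac14-o_P(1).$$

The readout may depend on $u$, so no amount of data helps. If $d=n^{o(1)}$, the required width is superpolynomial in $n$. Polynomials of degree below $k$ are too few to single out a typical word, while the higher-degree part of a dense neuron barely depends on any one word. The proof is in Appendix B.

## 5 WS determines the sample complexity of attention

Let $\mathcal K=\{1,2,3,\dots\}$ for softmax and $\mathcal K=\{2\}\cup\{1,3,5,\dots\}$ for ReLU. Define
$$N^*=\max_{\ell\in\mathcal K\cup\{0\}}\min\Big(d^\ell,\frac{m^2}{d^\ell}\Big)=m\,d^{-\operatorname{dist}(\log_dm,\ \mathcal K\cup\{0\})}.$$

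**Theorem 2.** *Consider $\varphi_{\rm RAF}$ with $p=\infty$, for ReLU or for softmax at any $\beta\ge1$. Assume $\log n=\Theta(\log d)$, and fix $\varepsilon>0$.*

*(a) If $N\le n^{-\varepsilon}N^*$, then $\operatorname{Err}^*_{\rm RAF}\ge\frac14-o_P(1)$.*

*(b) If $N\ge n^{\varepsilon}N^*$, then $\operatorname{Err}^*_{\rm RAF}=o_P(1)$. This is attained by an explicit estimator that does not use $u$.*

**Proof sketch.** The full argument is in Appendix C.

*Step 1: Diagonalize the noise.* The features are gradients of a function of $q$ on the sphere. Their covariance is therefore diagonal in spherical harmonics. Each fixed degree $\ell\in\mathcal K$ carries total variance $n^{-1+o(1)}$, spread over $\Theta(d^\ell)$ directions, *at every temperature*.

*Step 2: Few examples cannot cancel a degree.* If $N\ll d^\ell$, the degree-$\ell$ parts of the training features are almost orthogonal. Then $\theta=\sum_i\alpha_i\varphi(X_i)$ has test variance at least $c\|\alpha\|^2/(n^2d^\ell)$.

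*Step 3: The WS caps the signal.* Outside a subspace too small to be useful, the keyword shifts $f_\theta$ by at most about $\sqrt N\|\alpha\|\mathcal S^2$. This exceeds the noise only if $Nd^\ell$ reaches $m^2$, up to $n^{o(1)}$.

*Step 4: Cancel the degrees that can be cancelled.* Average the positive features, and subtract a combination of negative features that removes the low degrees exactly. This reweighting, in the spirit of kernel quadrature [2], matches the lower bound. ∎

It remains to compute $m$. For ReLU, $m=\Theta(n)$.

**Theorem 3.** *For softmax with $\beta^2/\log n\to b\in[0,\infty]$, we have $m=n^{\chi+o(1)}$, where*
$$\chi=\begin{cases}1-\gamma b,&b\le\frac2{1+2\gamma},\\[3pt]\frac{(2+b)^2}{4b(1+\gamma)}-1,&\frac2{1+2\gamma}\le b\le2,\\[3pt]\frac{1-\gamma}{1+\gamma},&b\ge2.\end{cases}$$

For example, take $\gamma=1$ and $n=d^{5/2}$. Up to $n^{o(1)}$, softmax needs $d^2$ examples at $\beta=1$, $d$ examples at $b=1/2$, and one example at $b=2$.

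**Remark 5.1.** Already at $\beta=1$, the word $\sqrt d\,q$ captures a softmax head, by the mechanism found in [4]. Yet $m=n^{1-o(1)}$ at this temperature, so ReLU attention never needs more examples than softmax, up to $n^{o(1)}$. Worst-case sensitivity of each head is therefore not enough. For a typical keyword, softmax gains a power of $n$ only when $\beta=\Omega(\sqrt{\log n})$.

## 6 Optimality among all feature maps

### 6.1 A universal trade-off between samples and features

**Theorem 4.** *Let $\varphi:\mathbb R^{n\times d}\to\mathbb R^p$ be any feature map with $\mathbb E_0\|\varphi\|^2<\infty$, chosen independently of $u$ and of the data.*

*(a) If $p=o(n)$, then $\inf_{\theta,c_0}\operatorname{Err}(f_\theta+c_0)\ge\frac14-o_P(1)$.*

*(b) If $N=o(\sqrt n)$ and $Np=o(n^2)$, then $\operatorname{Err}^*_\varphi\ge\frac14-o_P(1)$.*

This covers frozen transformers of any depth and tangent features. It also covers heavy-tailed or ill-conditioned maps designed with knowledge of Assumption 1.

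**Proof sketch.** A single positive text does not reveal which of its $n$ words is the keyword. Its normalized feature vector must serve all of them, which limits its squared signal to about $p/n^2$. Nearly dependent training features could amplify this signal through cancellation. We rule this out with a change of basis that makes them almost orthogonal and costs only $o(n)$ dimensions. See Appendix D. ∎

### 6.2 Random attention features attain the trade-off

Let $K$ be the Gram matrix of the training features, and write $\theta=\sum_i\alpha_i\varphi(X_i)$. For the quadratic loss, one gradient step from zero gives $\alpha\propto Y$. Running gradient descent to convergence gives $\alpha=K^{-1}Y$.

**Theorem 5.** *Let $\gamma=1$, and consider $p$ softmax heads with $\beta\ge(1+\varepsilon)\sqrt{2\log n}$ for a fixed $\varepsilon>0$. Assume $Np=\omega(n^2)$. Take either $\alpha=Y$ and $N\le n$, or $\alpha=K^{-1}Y$ and $N\le n/\log n$. Then*
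$$\operatorname{Err}\Big(\frac{f_\theta}{\mathcal S^2\,\alpha^\top Y}\Big)=o_P(1).$$

The rescaling only fixes the decision threshold. For $N=1$, the one-step estimator is proportional to the fine-tuning update of [4] started at zero. Hence fine-tuning on one text suffices to recognize the keyword in new contexts.

Theorems 4 and 5 together show that, for $\gamma=1$ and every $N=o(\sqrt n)$, random softmax attention is an optimal feature map. For $N=n$ it needs only $p=\omega(n)$ heads, which matches Theorem 4(a).

## 7 Conclusions

On the keyword task, the mean WS determines how many examples random attention needs. Softmax turns its sensitivity into generalization at low temperature, where it meets a bound valid for all feature maps.

Our results concern Gaussian words, frozen features and the quadratic loss. Theorem 2 describes the best kernel method with infinitely many heads, and plain least squares may need more examples at intermediate temperatures. We do not know whether Theorem 4(b) extends to $\sqrt n\le N\ll n$.

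---

## A Additional notation and tools

For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Hilbert–Schmidt norm. We set $\Sigma=\operatorname{Cov}_0(\varphi)$. Note that $\mathbb P_u$, averaged over $u$, equals $\mathbb P_0$.

We write $x\lesssim y$ if, for each fixed $\eta>0$, $x\le n^\eta y$ with probability $1-o(1)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $n^{-\omega(1)}$. By passing to subsequences, we treat bounded integer parameters as constants.

**Gaussian chaos** [12, Chapters 4–5]. For a square-integrable function $G$ of standard Gaussians, $G_j$ denotes its Hermite component of degree $j$. Hypercontractivity states that
$$\sum_j\rho^j\|G_j\|_2^2\le\|G\|_{1+\rho}^2,\qquad\rho\in[0,1].\tag{A.1}$$
All $L^r$ norms of a polynomial $G$ of bounded degree are comparable. Hence $|G|\le n^\eta\,\mathbb E|G|$ w.o.p., for each fixed $\eta>0$.

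Let $Z$ be a standard Gaussian matrix with $d$ columns, let $h,h'$ be heads, and let $\rho=\|h^\top h'\|$. Components of $F(Zh)$ and $G(Zh')$ of different degrees are orthogonal, and
$$|\mathbb E\,F_j(Zh)G_j(Zh')|\le\rho^j\|F_j\|_2\|G_j\|_2.\tag{A.2}$$

**Matrix Chernoff bounds** [19, Theorems 7.2.1 and 5.1.1]. Let $w_1,\dots,w_k$ be independent with $\|w_j\|^2\le R$, and let $M=\sum_jw_j\otimes w_j$. If $\|\mathbb EM\|\le\nu$ and $t\ge\nu+R$, then
$$\mathbb P(\|M\|>t)\le2(1+kR/\nu)(e\nu/t)^{t/R}.\tag{A.3}$$
This bound is dimension-free, so it holds in separable Hilbert spaces. If the dimension is $r$ and $\mathbb EM\succeq\nu I$, then
$$\mathbb P(\lambda_{\min}(M)\le\nu/2)\le re^{-\nu/(8R)}.\tag{A.4}$$

**Gram matrices** [20, Theorem 5.62]. Let $y_1,\dots,y_k\in\mathbb R^r$, with $2\le k\le r$, be independent unit vectors with $\mathbb Ey_iy_i^\top=I/r$. Their Gram matrix $G$ satisfies
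$$\mathbb E\|G-I\|\le C\Big(\log k\cdot\mathbb E\max_i\sum_{j\ne i}\langle y_i,y_j\rangle^2\Big)^{1/2}.\tag{A.5}$$

**Lemma A.1.** *For $f\in L^2(\mathbb P_0)$, let $\bar f(u)=\mathbb E_uf-\mathbb E_0f$.*

*(a) $\mathbb E\bar f(u)^2\le\operatorname{Var}_0(f)/n$. Consequently, $\mathbb E\,\mu\otimes\mu\preceq\Sigma/n$.*

*(b) If $\bar f(u)^2\le\delta^2\operatorname{Var}_0(f)$, then $\operatorname{Err}(f)\ge\frac14-\frac{\delta^2}8$.*

*Proof.* (a) The functions $f_j(x_j)=\mathbb E_0[f\mid x_j]-\mathbb E_0f$ are projections of $f$ on orthogonal subspaces, so $\sum_j\|f_j\|_2^2\le\operatorname{Var}_0(f)$. Apply Jensen's inequality to $\bar f(u)=\frac1n\sum_j\mathbb E[f_j(\sqrt\gamma u+\sqrt{1-\gamma}x_0)\mid u]$.

(b) Let $\sigma^2=\operatorname{Var}_0(f)$. Minimizing over $\mathbb E_0f$ gives
$$\operatorname{Err}(f)\ge\tfrac12\sigma^2+\tfrac14(1-\bar f(u))^2\ge\tfrac14+\tfrac12\sigma^2-\tfrac12\delta\sigma\ge\tfrac14-\tfrac{\delta^2}8.\qquad∎$$

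## B Proofs for random features

**Proof of Theorem 1.** Let $w_1,\dots,w_p$ be the normalized rows of $V$, and let $w_{i,j}\in\mathbb R^d$ be the block of $w_i$ acting on word $j$. We have $\log(pn)=O(\log^2n)=o(d)$. By concentration on the sphere, with probability $1-o(1)$,
$$|w_i^\top w_{i'}|\le n^{-1/2}\quad\text{for all }i\ne i',\qquad\|w_{i,j}\|^2\le2/n\quad\text{for all }i,j.$$
Condition on this event. Let $H_\ell$ be the orthonormal Hermite polynomials, and set $H_{i\ell}(X)=H_\ell(w_i^\top\operatorname{flat}X)$. Any predictor can be written as $f=g+\sum_{\ell\ge k}\sum_ic_{i\ell}H_{i\ell}$, where $g$ has degree below $k$.

Let $\{e_t\}$ be an orthonormal basis of the polynomials in $u$ of degree below $k$. The function $\bar g$ lies in their span, so Lemma A.1(a) gives
$$\bar g(u)^2\le\operatorname{Var}_0(f)\cdot\frac1n\sum_te_t(u)^2.$$
The last factor has mean at most $(d+1)^{k-1}/n\le1/d$.

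For $\ell\ge k$, the Gram matrix $\big((w_i^\top w_{i'})^\ell\big)$ of the $H_{i\ell}$ is at least $I/2$, by diagonal dominance. Thus $\sum c_{i\ell}^2\le2\operatorname{Var}_0(f)$, and
$$(\bar f(u)-\bar g(u))^2\le2\operatorname{Var}_0(f)\sum_{i}\sum_{\ell\ge k}\bar H_{i\ell}(u)^2.$$
Since $\|\mathbb E_0[H_{i\ell}\mid x_j]\|_2=\|w_{i,j}\|^\ell$, the double sum has mean at most $2p(2/n)^k\le(4/n)^{k/2}$.

Both random factors are $o_P(1)$ and do not depend on $f$. Lemma A.1(b) concludes the proof. ∎

## C Proofs for random attention features

We drop the subscript RAF and write $s=\mathcal S^2$. We proceed in four stages.

1. Lemma C.1 bounds the covariances of the features.
2. Lemma C.2 and the proof of Theorem 3 analyze the attention weights.
3. Lemma C.3 describes the harmonic components of the features.
4. We prove the two parts of Theorem 2.

Let $\bar a(g)=\mathbb E_0[a_1\mid g_1=g]$, and let $\hat a_j$ be its Hermite coefficients. Let $A(g)=\mathbb E\,\bar a(\sqrt\gamma g+\sqrt{1-\gamma}g')$, with $g'$ standard Gaussian. Since $q\perp v$, logits and values are independent. Hence
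$$\mathbb E_0\varphi=0,\qquad\mu_h=\sqrt\gamma\,A(q^\top u)\,v^\top u,\qquad s=\gamma\,\mathbb EA^2\ge\gamma/n^2.$$
In particular, $1\le m\le n/\gamma$ for large $n$, and $m=\Theta(n)$ for ReLU.

Write $\varphi_h(X)=F(Xh)$. Its Hermite weights are
$$W_j:=\|F_j\|_2^2=n\|(a_1)_{j-1}\|_2^2\ge n\hat a_{j-1}^2.$$
The corresponding weights of $\sqrt n\,\mu_h$ are $n\gamma^j\hat a_{j-1}^2\le W_j$.

By permutation invariance, we may put the keyword in position 1. For a positive text $X$, let $\tilde X$ be $X$ with that word replaced by a fresh Gaussian word. Then $\tilde X\sim\mathbb P_0$ is independent of $u$. Set $\Delta=\varphi(X)-\varphi(\tilde X)$ and $D=\operatorname{Cov}(\Delta\mid u)$. We have $\operatorname{Cov}_u(\varphi)\preceq2(\Sigma+D)$. So, for all $\theta$ and $t>0$,
$$\operatorname{Err}(f_\theta/t)\le t^{-2}\big[2\langle\theta,(\Sigma+D)\theta\rangle+(\langle\theta,\mu\rangle-t)^2\big].\tag{C.1}$$

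Let $\Sigma_j$ and $D_j$ be the covariances of the degree-$j$ Hermite components of $\varphi$ and of $\Delta$, the latter with $u$ held fixed. Subscripts such as $\ge J$ denote sums over degrees. These operators have kernels indexed by pairs of heads. A superscript $\circ$ removes the entries with $h=h'$, which changes nothing when $p=\infty$.

**Lemma C.1.** *For each fixed $J\ge1$,*
$$\|\Sigma^\circ_{\ge J}\|_F=O_P\Big(\frac{\log^{J-1}n}{n\,d^{J/2}}\Big),\qquad\operatorname{tr}\Sigma_J=W_J=O\Big(\frac{\log^{J-1}n}n\Big),$$
$$\|D^\circ_{\ge J}\|_F=O_P\Big(\frac{s\log^Jn}{d^{J/2}}\Big),\qquad\operatorname{tr}D_J=O_P(s\log^Jn).$$
*Moreover, $\|\mu\|^2=(1+o_P(1))s$ if $p=\infty$, and also for softmax if $ps\to\infty$.*

*Proof.* We first show that, if $\|G\|_1\le\delta$ and $\|G\|_2\le n^3\delta$, then for all $J\ge0$
$$\sum_{j\ge J}\rho^j\|G_j\|_2^2\le e^{12}\delta^2(\rho\log n)^Jn^{12\rho}.\tag{C.2}$$
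Interpolation gives $\|G\|_{1+\rho}\le\delta n^{6\rho}$, so (A.1) proves (C.2) for $\rho\ge1/\log n$. For smaller $\rho$, use $\rho^j\le(\rho\log n)^J(\log n)^{-j}$ and the case $\rho=1/\log n$.

For independent heads, $\sqrt d\,\|h^\top h'\|$ is sub-Gaussian. As $\log n\le\sqrt d$, the overlap $\rho=\|h^\top h'\|$ satisfies
$$\mathbb E[\rho^jn^{C\rho}]=O(d^{-j/2}).\tag{C.3}$$

*The operator $\Sigma$.* Apply (C.2) to $a_1$ with $\delta=1/n$. Together with (A.2), this gives
$$|\Sigma_{\ge J}(h,h')|\le\sum_{j\ge J}\rho^jW_j\le\frac Cn\,\rho\,(\rho\log n)^{J-1}n^{12\rho}.$$
Squaring and using (C.3) proves the first bound. Taking $\rho=1/\log n$ in the last inequality bounds $W_J$.

*The operator $D$.* For softmax, let $X^-$ be $X$ without its first word. Then
$$\varphi_h(X)-\varphi_h(X^-)=a_1\big(v^\top x_1-\varphi_h(X^-)\big),\tag{C.4}$$
and likewise for $\tilde X$. Given the logits, $\varphi_h(X^-)$ is a centered Gaussian of variance at most 1. For ReLU, $\Delta_h$ is simply the difference of the two first summands.

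In both cases, the quantity $\delta_h=C(A(q^\top u)+1/n)(1+|v^\top u|)$ satisfies $\mathbb E[|\Delta_h|\mid u]\le\delta_h$ and $\mathbb E[\Delta_h^2\mid u]\le n^2\delta_h^2$. By (A.2), Cauchy–Schwarz and (C.2),
$$|D_{\ge J}(h,h')|\le C\delta_h\delta_{h'}(\rho\log n)^Jn^{12\rho},\qquad D_J(h,h)\le C\delta_h^2\log^Jn.$$
As a function of $h^\top u$, the variable $\delta_h^2$ has $L^1$ norm $O(s)$ and $L^2$ norm $O(1)$. Using (A.2) and (C.2) again, the mean of $\delta_h^2\delta_{h'}^2$ over $u$ is at most $Cs^2n^{12\rho}$. Both bounds on $D$ now follow from (C.3) and Markov's inequality.

*The norm of $\mu$.* Apply (A.2) and (C.2), with $J=1$, to $\mu_h^2$. This yields $\operatorname{Var}\|\mu\|^2\le Cs^2\log n/\sqrt d+\mathbb E\mu_h^4/p$. For softmax, $\mathbb E\mu_h^4\le3s$. ∎

**Lemma C.2.** *For each fixed $\ell\in\mathcal K$, we have $n|\hat a_{\ell-1}|\ge c$ for large $n$.*

*Proof.* For ReLU, $n\bar a(g)=\sqrt{2\pi}\max(g,0)$, whose Hermite coefficients are nonzero in degree 1 and in all even degrees.

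For softmax, $n\hat a_0=1$, so let $j\ge1$. Pick a word with probabilities $a_1,\dots,a_n$, and let $\pi_\beta$ be the law of its logit. It has density $n\bar a$ with respect to $\mathcal N(0,1)$, so $n\hat a_j=\int H_j\,d\pi_\beta$. It suffices to treat sequences along which $\beta$ has a finite or infinite limit.

Suppose $\beta\to\beta_0<\infty$, and let $Z=\sum_{l\ge2}e^{\beta g_l}$. Then $Z/n\to e^{\beta_0^2/2}$ in probability, and $n/Z$ is bounded in $L^2$ by Jensen's inequality. Hence $n\bar a(g)\le Ce^{\beta g}$ and $n\bar a(g)\to e^{\beta_0g-\beta_0^2/2}$. By dominated convergence, $\pi_\beta\to\mathcal N(\beta_0,1)$ and $n\hat a_j\to\beta_0^j/\sqrt{j!}\ge1/\sqrt{j!}$.

Suppose $\beta\to\infty$. The law $\pi_\beta$ increases stochastically with $\beta$, so by the previous case its mass escapes to $+\infty$. On the negative axis $n\bar a\le2$, because $\bar a$ is increasing with mean $1/n$. On the positive axis, $H_j$ is bounded below and tends to $+\infty$. Hence $n\hat a_j\to\infty$. ∎

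**Proof of Theorem 3.** We have $s=\gamma\,\mathbb E[\bar a(g)\bar a(g')]$, where $g,g'$ are standard Gaussians with correlation $\gamma$. Let $Z$ be as above.

*Case $b\le2$.* Let $\bar Z=ne^{\beta^2/2}$ and $T(g)=\min(1,e^{\beta g}/\bar Z)$. By Markov's inequality, $Z\le2\bar Z$ with probability at least $1/2$. Hence $\bar a\ge T/6$.

Fix $\delta\in(0,1/2)$. The number of logits above $(1-\delta)\beta$ is binomial, with mean $n^{1-(1-\delta)^2b/2+o(1)}\ge n^\delta$. It exceeds half its mean w.o.p., and then $Z\ge n^{1+b/2-\delta^2b/2-o(1)}\ge\bar Zn^{-\delta}$. Hence $\bar a\le n^\delta T+n^{-3}$.

As $\delta$ is arbitrary, $s=n^{o(1)}\mathbb E[T(g)T(g')]$. Apply Laplace's method to $(g,g')/\sqrt{\log n}$. The exponent is concave and symmetric, so it is maximized on the diagonal:
$$\log_ns\to\max_t\Big\{-\frac{t^2}{1+\gamma}+2\min\big(0,\sqrt b\,t-1-b/2\big)\Big\}.$$
For $b\le2/(1+2\gamma)$, the maximizer is $(1+\gamma)\sqrt b$ and the value is $\gamma b-2$. Otherwise, the maximizer is $(2+b)/(2\sqrt b)$ and the value is $-(2+b)^2/(4b(1+\gamma))$.

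*Case $b>2$.* Since $0\le\bar a\le1$, (A.1) gives $s\le\|\bar a\|_{1+\gamma}^2\le n^{-2/(1+\gamma)}$.

For the converse, choose $\tau$ with $\mathbb P(g>\tau)=1/n$. Then $\tau\le\sqrt{2\log n}$ and $e^{-\tau^2/2}\le C\tau/n$. Using $e^{-g^2/2}\le e^{-\tau^2/2+\tau(\tau-g)}$, we get
$$\mathbb E[e^{\beta(g-\tau)}\mathbf 1_{g\le\tau}]\le\frac{C\tau}{n(\beta-\tau)}=O(1/n).$$
With probability at least $1/e$, all of $g_2,\dots,g_n$ lie below $\tau$. Conditionally on this, $Ze^{-\beta\tau}$ has bounded mean. Jensen's inequality then gives $\bar a(g)\ge c$ for $g\ge\tau$. Hence $s\ge c\,\mathbb P(g,g'\ge\tau)=n^{-2/(1+\gamma)+o(1)}$. ∎

The second case also shows that
$$c/n\le s\le1/n\qquad\text{if }\gamma=1\text{ and }\beta\ge(1+\varepsilon)\sqrt{2\log n}.\tag{C.5}$$

**Harmonic components.** For the rest of this section, $p=\infty$ and $\log n=\Theta(\log d)$.

Let $\mathcal G_\ell$ be the space of functions $h\mapsto v^\top\nabla P(q)$, where $P$ is a spherical harmonic of degree $\ell\ge1$. Let $\Pi_\ell$ be the orthogonal projector on $\mathcal G_\ell$. These spaces are mutually orthogonal, irreducible and pairwise inequivalent representations of $O(d)$. Their dimensions $r_\ell$ increase with $\ell$, and $r_\ell=\Theta(d^\ell)$ for fixed $\ell$.

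Both attention rules have the form $a=\nabla\Psi$, with $\Psi(g)=\beta^{-1}\log\sum_je^{\beta g_j}$ or $\Psi(g)\propto\sum_j\max(g_j,0)^2$. Thus $\varphi_h(X)=v^\top\nabla_q\Psi(Xq)$. Expanding the Lipschitz function $q\mapsto\Psi(Xq)$ in spherical harmonics shows that $\varphi(X)\in\bigoplus_{\ell\in\mathcal K}\mathcal G_\ell$. For ReLU, we use here that the even part of $\Psi$ is quadratic.

The vector $\mu$ and all Hermite components of $\varphi$ and $\mu$ take values in the same space. By Schur's lemma, $\Sigma$ and each $\Sigma_j$ are block diagonal, and act as scalars on each $\mathcal G_\ell$.

**Lemma C.3.** *Fix $\ell\in\mathcal K$ and $\eta>0$. Let $z(X)=\Pi_\ell\varphi(X)$ with $X\sim\mathbb P_0$, and let $W=W_\ell$.*

*(a) $W\ge c/n$ and $\mathbb E\|z\|^2=(1+o(1))W$. Moreover, $W/2\le\|z\|^2\le2W$ w.o.p.*

*(b) For independent $X,X'$, we have $\langle z(X),z(X')\rangle^2\le n^\eta W^2/d^\ell$ w.o.p.*

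*(c) Resampling one word changes $z$ by $O(W/n)$ in mean square.*

*(d) $\|\Pi_\ell\mu\|^2\ge c/n^2$ w.o.p.*

*Proof.* Lemma C.2 gives $W\ge c/n$. Let $\varphi^{(j)}_h=F_j(Xh)$, which is a polynomial of degree at most $j$ in $h$. Such polynomials form an invariant space of dimension $O(d^j)$. For $i>j$, its projection on the irreducible space $\mathcal G_i$ is invariant and of smaller dimension, hence zero. So $\Pi_i\varphi^{(j)}=0$ for $i>j$.

By Lemma C.1,
$$\operatorname{tr}(\Pi_i\Sigma_{\ge J})\le\sqrt{r_i}\,\|\Sigma_{\ge J}\|_F\lesssim d^{(i-J)/2}/n.\tag{C.6}$$
It follows that
$$\mathbb E\|z-\varphi^{(\ell)}\|^2=\operatorname{tr}(\Pi_\ell\Sigma_{>\ell})+\sum_{i<\ell}\operatorname{tr}(\Pi_i\Sigma_\ell)\lesssim W/\sqrt d.$$
We have $\mathbb E\|\varphi^{(\ell)}\|^2=W$. Applying (A.2) to $F_\ell^2$ gives $\operatorname{Var}\|\varphi^{(\ell)}\|^2\le\mathbb E\rho\cdot\mathbb EF_\ell^4=O(W^2/\sqrt d)$.

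Let $z_J$ be the part of $z$ of Hermite degree at most $J$. By (C.6), a large enough constant $J$ makes $\mathbb E\|z-z_J\|^2$ smaller than any prescribed power of $1/n$. It therefore suffices to argue with the polynomial $z_J$.

The estimates above give $\mathbb E\big|\|z_J\|^2-W\big|\lesssim Wd^{-1/4}$. By Schur's lemma, $\mathbb E\langle z_J(X),z_J(X')\rangle^2=(\mathbb E\|z_J\|^2)^2/r_\ell$. The tail bound for polynomials now proves (a) and (b).

Each Hermite monomial of $z_J$ involves at most $J$ words. So the mean square changes caused by resampling the $n$ words sum to at most $2J\,\mathbb E\|z_J\|^2$. They are equal by symmetry, which proves (c).

Finally, the proof of (a) applies to $\sqrt n\,\mu$. Indeed, its Hermite weights are at most $W_j$, so (C.6) holds for it, and its weight in degree $\ell$ is at least $c/n$. This proves (d). ∎

**Proof of Theorem 2(a).** Let $\ell$ attain the maximum in $N^*$. Since $N\ge1$, the degree $\ell$ is positive and bounded. We have
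$$N\le n^{-\varepsilon}d^\ell,\qquad Nd^\ell\le n^{-\varepsilon}m^2,\qquad N=O(n^{1-\varepsilon}).$$
The bounds below hold simultaneously for all $\theta=\sum_i\alpha_i\varphi(X_i)$.

*Noise.* Put $\tilde X_i=X_i$ for negative texts. The $2N$ texts $\tilde X_i$ are then i.i.d. with law $\mathbb P_0$. The unit vectors $z(\tilde X_i)/\|z(\tilde X_i)\|$ are isotropic in $\mathcal G_\ell$ by Schur's lemma (if $z=0$, use a uniform unit vector). By (A.5) and Lemma C.3(a,b), their Gram matrix is $I+o_P(1)$ in operator norm.

By Lemma C.3(c), $\sum_i\|z(X_i)-z(\tilde X_i)\|^2=O_P(NW/n)=o_P(W)$. Hence, with probability $1-o(1)$, we have $\|\Pi_\ell\theta\|^2\ge W\|\alpha\|^2/3$ and
$$\langle\theta,\Sigma\theta\rangle\ge\frac{\mathbb E\|z\|^2}{r_\ell}\|\Pi_\ell\theta\|^2\ge\frac{c\|\alpha\|^2}{n^2d^\ell}.\tag{C.7}$$

*Signal.* Let $Q$ project on the eigenvalues of $\Sigma$ above $\nu=n^{-2+\varepsilon/2}$. For a large constant $J$, we have $\|\Sigma_{\ge J}\|\le\nu/2$. Thus $\operatorname{rank}Q\le2\operatorname{tr}\Sigma_{<J}/\nu\lesssim n^{1-\varepsilon/2}$. Lemma A.1(a) gives $\mathbb E\|\Sigma^{-1/2}Q\mu\|^2\le\operatorname{rank}Q/n\to0$. Therefore
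$$\langle\theta,Q\mu\rangle^2\le o_P(1)\,\langle\theta,\Sigma\theta\rangle.$$

For $w=(I-Q)\mu$ and each $i$, Lemma C.1 gives
$$\mathbb E[\langle\varphi(X_i),w\rangle^2\mid u]\le\|\mu\|^4+2\|\mu\|^2(\nu+\|D\|)\lesssim n^{\varepsilon/2}s^2.$$
By Markov's inequality, Cauchy–Schwarz and (C.7),
$$\langle\theta,w\rangle^2\lesssim n^{\varepsilon/2}Ns^2\|\alpha\|^2\lesssim n^{\varepsilon/2}\frac{Nd^\ell}{m^2}\langle\theta,\Sigma\theta\rangle\le n^{-\varepsilon/2}\langle\theta,\Sigma\theta\rangle.$$
Since $\bar f_\theta(u)=\langle\theta,Q\mu\rangle+\langle\theta,w\rangle$, Lemma A.1(b) concludes the proof. ∎

**Proof of Theorem 2(b).** We may assume $\varepsilon<1/2$ and, after discarding examples, $N\le n^2$. Let $k'<k$ be the consecutive elements of $\mathcal K\cup\{0\}$ with $d^{k'}\le mn^{\varepsilon/4}<d^k$. Taking $\ell=k'$ and $\ell=k$ in the definition of $N^*$ gives
$$N\ge n^{\varepsilon/2}d^{k'},\qquad N\ge n^\varepsilon m^2/d^k.\tag{C.8}$$
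Let $\Pi=\sum_{\ell\in\mathcal K,\,\ell\le k'}\Pi_\ell$, which has rank $r=O(d^{k'})$. Set
$$\Pi^\perp=I-\Pi,\quad\Sigma_\perp=\Pi^\perp\Sigma,\quad\mu_\perp=\Pi^\perp\mu,\quad\lambda=\frac1{nd^k},\quad L=1+\frac rn=O(n^{\varepsilon/4}).$$

*The estimator.* Let $\theta_+=\mu+\xi$ be the average of the positive features. Call a negative text *regular* if
- $W_\ell/2\le\|\Pi_\ell\varphi\|^2\le2W_\ell$ for all $\ell\in\mathcal K$ with $\ell\le k'$, and
- $\|\Sigma_\perp^{1/2}\varphi\|^2\le\log n\cdot\operatorname{tr}\Sigma_\perp^2$.

This event is rotation invariant. By Lemma C.3(a) and Markov's inequality, it has probability $1-o(1)$. Let $\theta_-=\sum_i\alpha_i\varphi(X_i)$ be the combination of regular negative texts with $\Pi\theta_-=\Pi\theta_+$ and minimal $\|\alpha\|$. If $k'=0$, then $\theta_-=0$. Our estimator is a multiple of
$$\theta=\theta_+-\theta_-=\mu_\perp+\Pi^\perp(\xi-\theta_-).$$

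To see that $\alpha$ exists, let $\zeta=\Sigma^{-1/2}\Pi\varphi\cdot\mathbf 1_{\rm regular}$. By Lemma C.3(a) and Schur's lemma, $\|\zeta\|^2\le3r$ and $\mathbb E\,\zeta\otimes\zeta\succeq\Pi/3$. By (A.4) and (C.8), $\sum_i\zeta_i\otimes\zeta_i\succeq N\Pi/6$ with probability $1-o(1)$. Lemma A.1(a) gives $\mathbb E\|\Sigma^{-1/2}\Pi\theta_+\|^2\le r/N+r/n\le L$. Hence
$$\|\alpha\|^2=O_P(L/N).\tag{C.9}$$

*The signal survives.* We have $\mathbb E\|\Pi\mu\|^2\le\operatorname{tr}(\Pi\Sigma)/n\lesssim n^{-2}$. On the other hand, $\|\mu_\perp\|^2\ge\|\Pi_k\mu\|^2\ge cn^{-2}$ by Lemma C.3(d). Since $\|\mu\|^2=(1+o_P(1))s$, we obtain $s\lesssim\|\mu_\perp\|^2$.

*The noise vanishes.* The operator $\Sigma_{<2k}$ has trace $\lesssim1/n$, so its eigenvalue on $\mathcal G_\ell$ is $\lesssim\lambda$ for all $\ell\ge k$. Also, $\|\Sigma_{\ge2k}\|_F\lesssim\lambda$. Therefore
$$\|\Sigma_\perp\|\lesssim\lambda,\qquad\operatorname{tr}\Sigma_\perp^2\lesssim\lambda/n.$$
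Let $B=\Pi^\perp(D+\mu\otimes\mu)\Pi^\perp$. By Lemma C.1,
$$\operatorname{tr}(B\Sigma_\perp)\le(\|\mu\|^2+\operatorname{tr}D_{<2k})\|\Sigma_\perp\|+\|D_{\ge2k}\|_F\|\Sigma_\perp\|_F\lesssim s\lambda,\qquad\operatorname{tr}(BD)\lesssim s^2/\sqrt d.$$

We now bound the three parts of $\theta$. For the first two,
$$\langle\mu_\perp,(\Sigma+D)\mu_\perp\rangle\lesssim s\lambda+\frac{s^2}{\sqrt d},$$
$$\mathbb E[\langle\xi,(\Sigma_\perp+B)\xi\rangle\mid u]\le\frac2N\operatorname{tr}\big((\Sigma_\perp+B)(\Sigma+D)\big)\lesssim\frac\lambda{nN}+s\lambda+\frac{s^2}{\sqrt d}.$$
For the third, the negative texts are independent of $u$. Cauchy–Schwarz and (C.9) give
$$\langle\theta_-,B\theta_-\rangle\le\|\alpha\|^2\sum_{i:\,Y_i=0}\langle\varphi(X_i),B\varphi(X_i)\rangle\lesssim Ls\lambda.$$
Next, apply (A.3) to the vectors $\Sigma_\perp^{1/2}\varphi(X_i)\mathbf 1_{\rm regular}$, with $R=\log n\cdot\operatorname{tr}\Sigma_\perp^2$, $\nu=\max(N\|\Sigma_\perp\|^2,R)$ and $t=\nu\log n$. This yields
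$$\langle\theta_-,\Sigma_\perp\theta_-\rangle\lesssim\|\alpha\|^2(N\lambda^2+\lambda/n)\lesssim L\lambda^2+\frac{L\lambda}{nN}.$$

Since $\lambda/s=m/d^k\le1$, each of these four quadratic forms is $\lesssim s^2\Xi$, where by (C.8)
$$\Xi=\frac{Lm}{d^k}+\frac1{\sqrt d}+\frac{Lm^2}{Nd^k}=O\big(n^{-\varepsilon/4}+d^{-1/2}\big).$$
Because $B\succeq\mu_\perp\otimes\mu_\perp$, they also control $(\langle\theta,\mu\rangle-\|\mu_\perp\|^2)^2$. Thus (C.1), with $t=\|\mu_\perp\|^2$, gives $\operatorname{Err}(f_\theta/t)\lesssim\Xi$, which is $o_P(1)$.

Finally, the scale $t$ need not be known. If one positive text is held out, the value of $f_\theta$ on it is $(1+o_P(1))t$. ∎

## D Proofs for the optimal trade-off

**Proof of Theorem 4.** Let $\mathcal V\subset L^2(\mathbb P_0)$ be the span of the centered features. We regard it as a Euclidean space of dimension at most $p$. Define $\sigma(u)\in\mathcal V$ by $\langle f,\sigma(u)\rangle=\bar f(u)$. By Lemma A.1(a), $\mathbb E\sigma\sigma^\top\preceq I/n$. Hence $\mathbb E\|\sigma\|^2\le p/n$, and Lemma A.1(b) proves (a).

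For (b), let $\psi(X)\in\mathcal V$ be the function $\langle\varphi(X),\varphi(\cdot)-\mathbb E_0\varphi\rangle$, rescaled to unit norm unless it is zero. Let $f=\sum_i\alpha_i\psi(X_i)$ maximize $\langle f,\sigma(u)\rangle$ over the unit ball of the span of the $\psi(X_i)$, with $\alpha$ of minimal norm. By Lemma A.1(b), it suffices to show that $\langle f,\sigma\rangle=o_P(1)$.

We choose deterministic sequences $r,R,\eta>0$ such that
$$N^2\ll r\ll n,\qquad\max(\sqrt n,p/n)\ll R\ll n/N,\qquad\sqrt\eta\,\|\alpha\|_1(1+\|\sigma\|)=o_P(1).$$
The first two choices are possible by assumption. The third is possible because $\alpha$ is almost surely finite.

*Change of basis.* Let $M\succ0$ minimize
$$\operatorname{tr}M-\log\det M+r\,\mathbb E_0\log(\eta+\psi^\top M\psi).$$
A minimizer exists, since the first two terms are coercive and the last is bounded below. Set $z(X)=M^{1/2}\psi/\sqrt{\eta+\psi^\top M\psi}$, so that $\|z\|\le1$. The first-order condition is $r\,\mathbb E_0zz^\top=I-M$. Consequently,
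$$M\preceq I,\qquad\operatorname{tr}(I-M)\le r,\qquad\mathbb E_0zz^\top\preceq I/r.$$

Let $z_i=z(X_i)$. For two distinct positive texts, Lemma A.1(a), applied entrywise, gives
$$\mathbb E\langle z_i,z_j\rangle^2=\mathbb E\|\mathbb E_uzz^\top\|_F^2\le\|\mathbb E_0zz^\top\|_F^2+\frac1n\le\frac1r+\frac1n.$$
All other pairs are independent, and obey the same bound. Hence the off-diagonal part of the Gram matrix of the $z_i$ has norm $o_P(1)$.

Let $\mathcal I=\{i:\psi(X_i)^\top M\psi(X_i)\ge\eta\}$, and note that $\|z_i\|^2\ge1/2$ for $i\in\mathcal I$. We can write
$$M^{1/2}f=\sum_{i\in\mathcal I}\alpha_i'z_i+e,\qquad\|e\|\le\sqrt\eta\,\|\alpha\|_1.$$
Since $\|M^{1/2}f\|\le1$, we get $\|\alpha'\|\le3$ with probability $1-o(1)$. On this event,
$$\langle f,\sigma\rangle\le\|(I-M)\sigma\|+\|e\|\|\sigma\|+3\Big(\sum_i\langle z_i,M^{1/2}\sigma\rangle^2\Big)^{1/2}.\tag{D.1}$$
The first term has second moment at most $r/n\to0$. The second is $o_P(1)$ by the choice of $\eta$.

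*One text cannot favor its keyword.* Let $w(u)=M^{1/2}\sigma(u)\mathbf 1\{\|\sigma(u)\|^2\le R\}$. The indicator equals 1 with probability $1-o(1)$. For a negative text, independence gives $\mathbb E\langle z_i,w(u)\rangle^2\le1/n$.

For a positive text, we generate the pair $(X_i,u)$ backwards. Draw $X\sim\mathbb P_0$, and set $u_j=\sqrt\gamma x_j+\sqrt{1-\gamma}x_j'$ with fresh Gaussian vectors $x'_j$. Then let $u$ be a uniformly chosen $u_j$. This gives
$$\mathbb E\langle z_i,w(u)\rangle^2=\frac1n\,\mathbb E\sum_j\langle z(X),w(u_j)\rangle^2\le\frac1n\,\mathbb E\Big\|\sum_jw(u_j)w(u_j)^\top\Big\|.$$
The $u_j$ are i.i.d. standard Gaussian vectors, so (A.3) applies with $\nu=1$ and $t=10R$. As $\sqrt n\le R\le n$, the last norm exceeds $10R$ with probability at most $n^{-2}$. It never exceeds $nR$, so its mean is at most $11R$.

The sum in (D.1) is therefore $O_P(NR/n)=o_P(1)$. ∎

**Proof of Theorem 5.** We use the notation of Appendix C. The assumptions imply $p=\omega(n)$. By (C.5), $s=\Theta(1/n)$. Also, $\kappa:=\mathbb E_0\varphi_h^2=n\,\mathbb E_0a_1^2$ lies in $[ns,1]$.

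*Covariances.* We have $\Sigma=\frac\kappa pI+\Sigma^\circ$, and $\|\Sigma^\circ\|_F=o_P(1/n)$ by Lemma C.1. Let $\Sigma'$ be the spectral part of $\Sigma$ above $2\kappa/p$. Then $\|\Sigma'\|_F\le2\|\Sigma^\circ\|_F$.

By (C.4), $\mathbb E\Delta_h^2$ and $\mathbb E\Delta_h^4$ are $O(1/n)$. So $\operatorname{tr}D=O_P(1/n)$, and $\|D\|_F^2=\|D^\circ\|_F^2+O_P(1/(np))=o_P(n^{-2})$.

Setting $B=\Sigma'+D$, we conclude that
$$\Sigma+D\preceq\tfrac2pI+B,\qquad\|\Sigma+D\|=o_P(1/n),\qquad\operatorname{tr}\big(B(\Sigma+D)\big)\le\|B\|_F^2+\tfrac2p\operatorname{tr}D=o_P(n^{-2}).$$

Write $\varphi(X_i)=Y_i\mu+\xi_i$. Given $u$ and the heads, each $\xi_i$ is centered with covariance at most $2(\Sigma+D)$. Hence $\sum_i\langle\xi_i,\mu\rangle^2$ and $\sum_i\langle\varphi(X_i),B\varphi(X_i)\rangle$ are both $o_P(N/n^2)$. Let $\Lambda=\alpha^\top Y$. By Cauchy–Schwarz, uniformly in $\alpha$,
$$\langle\theta,\mu\rangle=\Lambda\|\mu\|^2+o_P\Big(\frac{\sqrt N\|\alpha\|}n\Big),\qquad\langle\theta,(\Sigma+D)\theta\rangle\le\frac{2\|\theta\|^2}p+o_P\Big(\frac{N\|\alpha\|^2}{n^2}\Big).$$
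We apply (C.1) with $t=s\Lambda$. Since $\|\mu\|^2=(1+o_P(1))s$ and $Np=\omega(n^2)$, it suffices to prove
$$N+\|\alpha\|^2+\|\theta\|^2=O_P(\Lambda).\tag{D.2}$$

*One gradient step.* For $\alpha=Y$, we have $\Lambda=\|\alpha\|^2=N$. Moreover, $\mathbb E\|\theta\|^2=\mathbb E\,Y^\top KY=N\kappa+N(N-1)s\le2N$. This proves (D.2).

*Interpolation.* For $\alpha=K^{-1}Y$, we have
$$\|\theta\|^2=\Lambda\ge\frac{N^2}{Y^\top KY},\qquad\|\alpha\|^2\le\frac\Lambda{\lambda_{\min}(K)}.$$
It remains to show that $\lambda_{\min}(K)\ge c$ with probability $1-o(1)$.

Let $K_\infty$ be the Gram matrix for $p=\infty$. Given $u$, each off-diagonal entry has second moment at most $\|\mu\otimes\mu+2(\Sigma+D)\|_F^2=O_P(n^{-2})$, where the operators are those for $p=\infty$. So the off-diagonal part of $K_\infty$ has norm $O_P(N/n)=o_P(1)$.

For the diagonal, let $k=\lfloor d/2\rfloor$. Under $\mathbb P_0$, any $k$ mutually orthogonal heads have independent features, with fourth moments at most 3. We write the expectation over heads as an average over such families. Jensen's inequality then gives, for $t>0$,
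$$\mathbb E\,e^{-tk(K_\infty)_{ii}}\le\big(\mathbb E_0e^{-t\varphi_h^2}\big)^k\le e^{k(-t\kappa+3t^2/2)}.$$
Taking $t=\kappa/6$ shows that $\mathbb P((K_\infty)_{ii}\le\kappa/2)\le e^{-k\kappa^2/24}$. A union bound gives $K_\infty\succeq\frac\kappa3I$ with probability $1-o(1)$.

Given the data, $K$ is the average of the i.i.d. matrices $y_hy_h^\top$, where $y_h=(\varphi_h(X_i))_{i\le2N}$. Their mean is $K_\infty$. Replace $y_h$ by zero when $\|y_h\|_\infty>5\sqrt{\log n}$, which can only decrease $K$. Each coordinate of $y_h$ is a mixture of centered Gaussians of variance at most 1, so this changes the mean by $o_P(1)$.

Now apply (A.4) with $R=50N\log n$ and $\nu=p\kappa/4$. Since $p=\omega(n^2/N)=\omega(N\log^2n)$, we obtain $\lambda_{\min}(K)\ge\kappa/8$ with probability $1-o(1)$. ∎
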